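# A short proof of the piecewise classical viscosity solution theorem for one-dimensional optimal switching with simultaneous multiple switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2025) constructs the viscosity solution of an optimal switching problem by pasting classical solutions differentiably onto the obstacle. The setting is a non-degenerate one-dimensional diffusion with continuous data and finitely many regimes. The switching regions of the pasted function are assumed to lie in certain disjoint reference sets. The original proof follows a chain of simultaneous switches to its last regime, uses the $C^2$-regularity of the value function there, and computes both semijets at the free boundary.

We prove the same theorem without these steps. A point of the line either is an endpoint of an interval in the continuation region, or is approached from both sides by the switching region. Taylor's formula settles the first case, and a comparison of three function values settles the second. The obstacle is never differentiated. The same three-point observation also gives a self-contained proof that smooth pasting is necessary.

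## 1 Introduction

Viscosity solutions give a meaning to Hamilton–Jacobi–Bellman (HJB) equations whose solutions are not twice differentiable (see Crandall, Ishii & Lions (1992)). Optimal switching is a typical application. The value function solves a differential equation where the regime is kept, equals an obstacle where the regime is changed, and usually has no second derivative where the two regions meet.

For one-dimensional diffusions, Pham (2007) proves by viscosity methods that the value functions of a switching problem are $C^1$. Strulovici & Szydlowski (2015) give a related result for optimal stopping. Ly Vath & Pham (2007), Ngo & Pham (2014) and Suzuki (2021) use the viscosity approach to find the shape of the switching regions. Another approach, based on the generalized concavity of excessive functions, is taken by Dayanik & Karatzas (2003) and Bayraktar & Egami (2010).

The main theorem of Suzuki (2025, Theorem 3.2) starts from a candidate function. The candidate is a classical solution where it exceeds the obstacle, equals the obstacle elsewhere, and is differentiable at the free boundary. Under a structural assumption on its switching regions, it is then a viscosity solution on $\mathbb R$.

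The difficulty is that the obstacle is built from other value functions, which have free boundaries of their own. Suzuki deals with this by following the simultaneous switches at a boundary point until a continuation region is reached. Interior regularity and a lemma on special test functions, both quoted from Suzuki (2021), then supply the second derivatives from which the semijets are computed.

We show that none of this information about the obstacle is needed. On the line, the supersolution inequality holds as soon as a test function meets a supersolution at a point and lies below it along one sequence from each side. So wherever the switching region accumulates from both sides, a test function for the candidate can be applied directly to the value function of the next regime. Every other point is an endpoint of an interval on which the candidate is classical.

Several ingredients are borrowed. Lemma 2.1 is a form of the usual minimum principle. Comparing second derivatives from the continuation side is a step of Suzuki's proof. Transferring the supersolution inequality between regimes on a reference set is also found there, and earlier in Ly Vath & Pham (2007) and Ngo & Pham (2014, Proposition 4.1). For necessity, we take the Dirichlet comparison, the passage through successive switches and the steep parabola from Pham (2007, Section 4). The contribution here is the division into the two cases above, together with the use of three points of the switching region in place of regularity of the obstacle.

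Section 2 states the assumptions and two elementary lemmas. Section 3 proves the necessity of smooth pasting (Theorem 3.1) and the main theorem (Theorem 3.2), numbered as in Suzuki (2025). The proof of the main theorem uses only Lemma 2.1 and can be read directly after it. Section 4 gives an example, and Section 5 concludes.

## 2 Assumptions on the Value Function

### 2.1 The Variational Inequality

Let $\mathbb I$ be a finite set of regimes. From $\xi\in\mathbb I$ one may switch, at a constant cost $K$, to any regime in a nonempty set $\mathcal A(\xi)\subset\mathbb I\setminus\{\xi\}$. The discount rate is $\delta>0$, the running reward is $f(z,\xi)$, and the state has generator
$$\mathcal L=a(z)\frac{d^2}{dz^2}+b(z)\frac{d}{dz}.$$
The functions $a$, $b$ and $f(\cdot,\xi)$ are continuous on $\mathbb R$, and $a>0$. Put
$$F_\xi(z,r,p,X)=\delta r-a(z)X-b(z)p-f(z,\xi).$$
The equation $F_\xi=0$ is a linear ordinary differential equation with continuous coefficients. Hence every classical solution on an open interval extends to a classical solution on $\mathbb R$.

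**Definition 2.1** (Viscosity solution: Crandall, Ishii & Lions (1992)). Let $F(z,r,p,X)$ be continuous and nonincreasing in $X$. A continuous function $w$ is a *viscosity supersolution* of $F=0$ if
$$F\bigl(z,w(z),\chi'(z),\chi''(z)\bigr)\ge0$$
whenever $\chi$ is $C^2$ and $w-\chi$ has a local minimum at $z$. It is a *subsolution* if the reverse inequality holds at local maxima, and a *solution* if it is both. ◀

For continuous $\psi$, a function $w$ is a supersolution of $\min\{F,V-\psi\}=0$ exactly when it is a supersolution of $F=0$ and $w\ge\psi$. The last inequality holds everywhere because the points admitting a test function are dense: minimize $w(x)+M(x-z)^2$ over $[z-1,z+1]$ with $M$ large.

Write $v_n^\xi$ for the value function in regime $\xi$ with $n$ switches left. For $n\ge1$ the obstacle is
$$\psi_n^\xi=\max_{\eta\in\mathcal A(\xi)}v_{n-1}^\eta-K.$$
The control problem enters only through the following standing assumption.

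**Assumption 2.1** (HJB variational inequality: Suzuki (2025), Assumption 2.3). For each $\xi\in\mathbb I$, the function $v_0^\xi$ is a continuous viscosity solution of $F_\xi=0$ on $\mathbb R$. For $n\ge1$, the function $v_n^\xi$ is a continuous viscosity solution of
$$\min\bigl\{F_\xi(z,V,V',V''),\;V-\psi_n^\xi\bigr\}=0\quad\text{on }\mathbb R.\tag{1}$$
◀

Continuity belongs to Suzuki's setting as well. The obstacles in his Theorem 3.2 are taken to be continuous. For $n\ge1$, continuity also follows by applying the comparison principle he assumes to the two semicontinuous envelopes of $v_n^\xi$.

In particular, each $v_n^\xi$ with $n\ge0$ is a continuous supersolution of $F_\xi=0$. The main theorem uses nothing else about the value functions.

Call a triple $\alpha<y<\beta$ a *dip* of a function $g$ if $g(y)\le\min\{g(\alpha),g(\beta)\}$.

**Lemma 2.1** (Three-point test). Let $w$ be a viscosity supersolution of $F=0$, and let $\chi$ be $C^2$. If every neighborhood of $z$ contains a dip of $w-\chi$, then
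$$F\bigl(z,w(z),\chi'(z),\chi''(z)\bigr)\ge0.$$
◀

*Proof.* Given a dip $\alpha<y<\beta$, the minimum of $w-\chi$ over $[\alpha,\beta]$ is attained at an interior point $x$. Thus $F(x,w(x),\chi'(x),\chi''(x))\ge0$. Let $\alpha,\beta\to z$ and use continuity. ∎

### 2.2 Simultaneous Switchings and Subgradients

This subsection is needed only for the necessity theorem. A number $p$ is a *subgradient* of $w$ at $z$ if
$$w(x)\ge w(z)+p(x-z)+o(|x-z|)\qquad(x\to z).$$

**Lemma 2.2** (Subgradients of the obstacle). Each $v_n^\xi$ with $n\ge0$, and each $\psi_n^\xi$ with $n\ge1$, has a subgradient at every point $z$. ◀

*Proof.* If $w\ge\tilde w$ with equality at $z$, then $w$ inherits every subgradient of $\tilde w$ at $z$. So $\psi_n^\xi$ inherits those of a maximizing $v_{n-1}^\eta-K$, and $v_n^\xi$ inherits those of $\psi_n^\xi$ where the two agree. By induction on $n$, it remains to treat $w=v_n^\xi$ when $n=0$ or $w(z)>\psi_n^\xi(z)$.

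In these cases $w$ is a viscosity solution of $F_\xi=0$ on a bounded open interval $J\ni z$. Let $U$ be the classical solution that agrees with $w$ at the endpoints of $J$. It exists because a homogeneous solution vanishing at both endpoints has no positive maximum or negative minimum in $J$, and is therefore zero.

Use $U$ as a test function. At a positive maximum of $w-U$ in $J$, the subsolution inequality would read $\delta(w-U)\le0$, which is impossible. A negative minimum is excluded in the same way. Hence $w=U$ on $J$, and $U'(z)$ is a subgradient. ∎

## 3 Piecewise Classical Viscosity Solutions

Fix $\xi\in\mathbb I$ and $n\ge1$, and write $\psi=\psi_n^\xi$. We first show that a solution must paste smoothly, and then prove the main theorem. As in Suzuki (2025), the first result allows a general non-degenerate operator.

**Theorem 3.1** (Necessity of smooth pasting: Suzuki (2025), Theorem 3.1). Let $F$ be continuous and nonincreasing in $X$. Suppose that $F$ is non-degenerate, in the sense that for each $(z,r,p)$ we have $F(z,r,p,X)<0$ for large $X$. Let $u$ be a viscosity solution of $\min\{F,V-\psi\}=0$ on $\mathbb R$ that is a classical solution of $F=0$ on $\mathcal C=\{u>\psi\}$. Then $u\in C^1(\mathbb R)$. In particular, $u$ is $C^1$ at every point of $\partial\mathcal C$. ◀

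*Proof.* Take a point outside $\mathcal C$, and translate it to $0$. Since $u\ge\psi$ and $u(0)=\psi(0)$, Lemma 2.2 gives a subgradient $p$ of $u$ at $0$. We claim that
$$\frac{u(y)-u(x)}{y-x}\longrightarrow p\qquad(x,y\to0,\ x<y).\tag{2}$$

Fix $\varepsilon>0$, choose $M$ with $F(0,u(0),p+\varepsilon,2M)<0$, and put
$$g(x)=u(x)-(p+\varepsilon)x-Mx^2.$$
By Lemma 2.1, some open interval around $0$ contains no dip of $g$. As $\alpha\uparrow0$ we have $g(\alpha)-g(0)\ge\varepsilon|\alpha|+o(|\alpha|)$. So we may fix $\alpha<0$ in that interval with $g(\alpha)>g(0)$.

For $x<y$ close to $0$ we have $\alpha<x$ and $g(\alpha)>g(x)$. Since $\alpha<x<y$ is not a dip, $g(y)<g(x)$. That is,
$$\frac{u(y)-u(x)}{y-x}<p+\varepsilon+M(x+y).$$
Hence the upper limit in (2) is at most $p$. For the lower limit, apply this to $x\mapsto u(-x)$. That function has subgradient $-p$ at $0$ and is a supersolution for the operator $(x,r,q,X)\mapsto F(-x,r,-q,X)$. This proves (2).

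Thus $u$ is differentiable outside $\mathcal C$, and so on all of $\mathbb R$. Letting $y\downarrow x$ in (2) shows that $u'$ is continuous at each point outside $\mathcal C$. On the open set $\mathcal C$ it is continuous by hypothesis. ∎

For the main theorem, let $\mathcal C\subset\mathbb R$ be a proposed continuation region, and put $\mathcal S=\mathbb R\setminus\mathcal C$. For $\eta\in\mathcal A(\xi)$, define the switching region and the reference set by
$$\mathcal S^\eta=\{z\in\mathcal S:\psi(z)=v_{n-1}^\eta(z)-K\},\qquad
\mathcal Q^\eta=\{z:f(z,\eta)-f(z,\xi)\ge\delta K\}.$$

**Assumption 3.1** (Structure of the switching regions: Suzuki (2025), Assumption 3.1).

(i) The sets $\mathcal Q^\eta$, $\eta\in\mathcal A(\xi)$, are pairwise disjoint.

(ii) $\mathcal S^\eta\subset\mathcal Q^\eta$ for each $\eta\in\mathcal A(\xi)$. ◀

Condition (ii) concerns the proposed regions. This is how it is used in Suzuki (2025), where the regions are redefined from the candidate just before Theorem 3.2 and (ii) is applied to them in equation (69). Section 4 shows that the theorem would be false if (ii) referred only to the optimal regions.

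**Theorem 3.2** (Piecewise classical viscosity solution: Suzuki (2025), Theorem 3.2). Let Assumptions 2.1 and 3.1 hold, and let $u:\mathbb R\to\mathbb R$ satisfy the following conditions.

(a) $u>\psi$ on $\mathcal C$, and $u=\psi$ on $\mathcal S$.

(b) $u$ is a classical solution of $F_\xi=0$ in the interior of $\mathcal C$.

(c) $u$ is differentiable at every point of $\partial\mathcal C$.

Then $u$ is a viscosity solution of (1) on $\mathbb R$. ◀

Suzuki takes a classical solution $u_0$ on $\overline{\mathcal C}$ with $u_0>\psi$ on $\mathcal C$, sets $u=u_0$ on $\mathcal C$ and $u=\psi$ on $\mathcal S$, and assumes (c). Such a function satisfies (a)–(c).

*Proof.* The function $u$ is continuous in the interior of $\mathcal C$, in the interior of $\mathcal S$, and at each point of $\partial\mathcal C$. So it is continuous on $\mathbb R$, the set $\mathcal C=\{u>\psi\}$ is open, and $\mathcal S$ is closed.

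The subsolution inequality holds on $\mathcal C$ because $u$ is a classical solution there. It holds on $\mathcal S$ because the second entry of the minimum in (1) vanishes.

Since $u\ge\psi$, it remains to prove that
$$F_\xi\bigl(z,u(z),\chi'(z),\chi''(z)\bigr)\ge0\tag{3}$$
whenever $\chi$ is $C^2$ and $u-\chi$ has a local minimum at $z$.

**Case 1: $z$ is an endpoint of a nonempty open interval $J\subset\mathcal C$.** By (b) or (c), $u$ is differentiable at $z$, so $u'(z)=\chi'(z)$. Extend $u|_J$ to a classical solution $U$ on $\mathbb R$. Then $U(z)=u(z)$ and $U'(z)=\chi'(z)$. Moreover $(U-\chi)(x)\ge(U-\chi)(z)$ for $x\in J$ near $z$. Taylor's formula gives $U''(z)\ge\chi''(z)$. Since $U$ solves $F_\xi=0$ at $z$, inequality (3) follows.

**Case 2: there is no such interval.** Then $\mathcal S$ contains points $\alpha<z<\beta$ arbitrarily close to $z$, and in particular $z\in\mathcal S$. By Assumption 3.1, exactly one $\eta$ attains the maximum defining $\psi(z)$, and $z\in\mathcal Q^\eta$. The maximum is over finitely many continuous functions, so the same $\eta$ attains it near $z$. Hence
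$$v_{n-1}^\eta=u+K\quad\text{at all points of }\mathcal S\text{ near }z.$$
Once they are close enough to $z$, the triples $\alpha<z<\beta$ are dips of $u-\chi$, and therefore of $v_{n-1}^\eta-\chi$. Lemma 2.1, applied to the supersolution $v_{n-1}^\eta$ of $F_\eta=0$, gives
$$0\le F_\eta\bigl(z,u(z)+K,\chi'(z),\chi''(z)\bigr)\le F_\xi\bigl(z,u(z),\chi'(z),\chi''(z)\bigr).$$
The second inequality is exactly the condition $z\in\mathcal Q^\eta$. This proves (3). ∎

**Remark 3.1** (Scope). The region $\mathcal C$ may have infinitely many components, and its boundary may have accumulation points.

The proof of Theorem 3.2 involves no induction on $n$. It therefore also covers unlimited switching, provided Assumption 2.1 holds for $n=\infty$ with $\infty-1=\infty$. Theorem 3.1 covers that case too when $K>0$: in Lemma 2.2, run the induction over the regimes in decreasing order of $v_\infty^\xi(z)$.

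If a comparison principle for (1) is assumed in a class containing $u$ and $v_n^\xi$, as in Suzuki (2025, Assumption 2.4) for linear growth, then Theorem 3.2 gives $u=v_n^\xi$. ◀

## 4 Application to an Example

Take two regimes $0$ and $1$, each accessible from the other. Let $\mathcal L=d^2/dz^2$, $\delta=1$, $K>0$, and
$$f(z,0)=0,\qquad f(z,1)=K+3-z^2.$$
Then $v_0^0=0$ and $v_0^1=K+1-z^2$. For $\xi=0$ and $n=1$ we get
$$\psi(z)=1-z^2,\qquad\mathcal Q^1=[-\sqrt3,\sqrt3\,].$$
Let $c=\sqrt2-1$, so that $1-c^2=2c$, and define
$$u(z)=\begin{cases}1-z^2,&|z|\le c,\\ 2c\,e^{\,c-|z|},&|z|>c.\end{cases}$$
The values and first derivatives match at $\pm c$. On each outer interval $u''=u$, and $u-\psi$ is strictly convex and hence positive. Finally, $\mathcal S=[-c,c]\subset\mathcal Q^1$. By Theorem 3.2, $u$ is a viscosity solution of (1).

The same example shows why Assumption 3.1 (ii) must concern the proposed regions. For $n=1$ the optimal regions satisfy (ii) in both regimes. Indeed, the obstacle is smooth, so it is a test function for $v_1^\xi$ at every optimal switching point. The supersolution inequality there reads $f(z,\eta)-f(z,\xi)\ge\delta K$.

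Now propose $\mathcal C=(c,\infty)$, and let $\tilde u=u$ on $\mathcal C$ and $\tilde u=\psi$ elsewhere. Conditions (a)–(c) still hold. But for $z<-\sqrt3$,
$$F_0(z,\tilde u,\tilde u',\tilde u'')=3-z^2<0,$$
so $\tilde u$ is not a supersolution.

## 5 Conclusion

Under Assumptions 2.1 and 3.1, a function satisfying (a) and (b) is a viscosity solution of (1) if and only if it is differentiable at the free boundary. Sufficiency needs only Taylor's formula and the three-point test. It looks at a single switch, and uses only that the next value function is a continuous supersolution. Any further simultaneous switches play no part. The argument relies on the order of the real line, and we make no claim about higher dimensions.

## References

Bayraktar, E., & Egami, M. (2010). On the one-dimensional optimal switching problem. *Mathematics of Operations Research*, 35, 140–159.

Crandall, M. G., Ishii, H., & Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27, 1–67.

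Dayanik, S., & Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stochastic Processes and their Applications*, 107, 173–212.

Ly Vath, V., & Pham, H. (2007). Explicit solution to an optimal switching problem in the two-regime case. *SIAM Journal on Control and Optimization*, 46, 395–426.

Ngo, M.-M., & Pham, H. (2014). Optimal switching for pairs trading rule: a viscosity solutions approach. arXiv:1412.7649.

Pham, H. (2007). On the smooth-fit property for one-dimensional optimal switching problem. In *Séminaire de Probabilités XL*, Lecture Notes in Mathematics 1899, 187–199. Springer. Numbering follows arXiv:math/0410285.

Strulovici, B., & Szydlowski, M. (2015). On the smoothness of value functions and the existence of optimal strategies in diffusion models. *Journal of Economic Theory*, 159, 1016–1055.

Suzuki, K. (2021). Infinite horizon optimal switching regions for pair-trading strategy with quadratic risk aversion considering simultaneous multiple switching: a viscosity solution approach. *Mathematics of Operations Research*, 46, 336–360.

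Suzuki, K. (2025). A viscosity solution as a piecewise classical solution to a free boundary problem for the optimal switching problem with simultaneous multiple switches. arXiv:2508.05252.
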